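# Perfect Foresight Can Destroy Convergence in Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In LookAhead, Stable Opponent Shaping (SOS) and competitive gradient descent, each player descends its loss against a forecast of the other players' next move. In general-sum games these methods are known to converge near equilibria where the game Hessian is positive semi-definite and invertible. We ask whether they converge globally when the Hessian is positive semi-definite *everywhere*, as extragradient does. We give an explicit two-player game with bounded, positive definite Hessian in which they do not. Naive gradient descent converges from every initialisation, yet at all small learning rates *every accurate forecast*, including the exact one, sends half of all distant initialisations to infinity. In strongly monotone games we determine the worst-case cost of anticipation up to constants: it is never better than that of naive learning, and can be polynomially worse. If the learning rate may depend on the initialisation, the answer turns on regularity. LookAhead then converges in every *real-analytic* monotone game with a nondegenerate equilibrium, while in $C^\infty$ monotone games it can simulate an arbitrary flow.

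## 1 Introduction

**Problem Setting.** Simultaneous gradient descent treats opponents as frozen, and this error makes it spiral outwards in bilinear games. A natural remedy is to predict where the opponents are going and respond to that. Letcher et al. (2019) analyse this rule under the name LookAhead, and use it as the source of stability for their algorithm SOS. They show that both converge locally to fixed points at which the game Hessian $H$ is positive semi-definite and invertible.

In their Section 5.1 they go further, ruling out divergence in the *tandem game* on the ground that $H\succeq0$ holds globally. Is this a general principle? Games with $H\succeq 0$ everywhere are called monotone, and they are solved by extragradient (Korpelevich, 1976). To first order, LookAhead differs from extragradient only in that a player does not anticipate its *own* move. So we are asking whether anticipating one's opponents is enough.

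**Related Work.** Gradient play against a forecast appears in Shamma & Arslan (2005) and Zhang & Lesser (2010). LOLA (Foerster et al., 2018) adds a shaping term. Competitive gradient descent (CGD) makes the linearised forecasts mutually consistent (Schäfer & Anandkumar, 2019), and level-$k$ gradient play approaches exact foresight as $k\to\infty$ (Liu & Pavel, 2022).

The closest general-sum result is that of Ma et al. (2021), who prove local convergence of $n$-player CGD at a learning rate independent of the antisymmetric part of $H$. The global results we know for these algorithms concern zero-sum games that are quadratic (Liu & Pavel, 2022), or satisfy a curvature or coherence condition (Schäfer & Anandkumar, 2019; Vyas & Azizzadenesheli, 2022). The Lookahead-minmax optimiser of Chavdarova et al. (2021) averages iterates and is a different algorithm.

On the negative side, Letcher (2021) and Hsieh et al. (2021) exhibit games on which broad classes of algorithms cycle. Those games are not monotone, and they also defeat naive learning and extragradient. Letcher et al. (2019) and Willi et al. (2022) show that *shaping* can displace fixed points. Our counterexamples need no shaping. Embedding arbitrary flows into a restricted class of dynamics goes back to Smale (1976), and was done for replicator dynamics in general matrix games by Andrade et al. (2021).

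**Contribution.** We first construct a *twisted tandem* game in which naive learning converges globally but all sufficiently accurate forecasts diverge (Theorem 2). A single argument covers LookAhead, LOLA, SOS, CGD, level-$k$ play and perfect foresight. It also shows that partial self-anticipation is no cure (Corollary 3).

We then quantify the damage. For strong monotonicity $\mu$, rotation $\omega$ and smoothness $\ell$, the largest safe look-ahead rate is of order $\mu/(\ell\omega)$ (Theorem 4). With $\kappa=\ell/\mu$, there are classes of games on which naive learning needs order $\kappa$ steps and perfect foresight needs order $\kappa^{3/2}$.

Finally we identify what survives. A rigidity property of analytic monotone games extends the local theorem for LookAhead to arbitrary bounded sets (Theorem 6). Without analyticity, LookAhead can follow any prescribed flow, however small the learning rate (Theorem 7).

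## 2 Background

### 2.1 Monotone games

There are $n$ players with parameters $\theta=(\theta^1,\dots,\theta^n)\in\mathbb R^d$ and $C^2$ losses $L^i$. The simultaneous gradient is $\xi=(\nabla_1L^1,\dots,\nabla_nL^n)$, and the Hessian is its Jacobian $H=\nabla\xi$. We write $H=H_d+H_o$ for the split into diagonal and off-diagonal blocks, and $H=S+A$ for the split into symmetric and antisymmetric parts. Norms are Euclidean or operator norms.

**Definition 1.** A game is *monotone* if $S\succeq0$ everywhere, or equivalently if $\langle\xi(\theta)-\xi(\theta'),\theta-\theta'\rangle\ge0$ for all $\theta,\theta'$. It is *strictly monotone* if this inequality is strict for $\theta\ne\theta'$. A *fixed point* is a zero $\bar\theta$ of $\xi$. It is *nondegenerate* if $H(\bar\theta)$ is invertible.

Every fixed point of a monotone game is a global Nash equilibrium, and is stable in the sense of Letcher et al. (2019). Naive learning (NL) is the iteration $\theta\leftarrow\theta-\alpha\xi$.

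### 2.2 LookAhead, LOLA and SOS

Put $\xi_0=(I-\alpha H_o)\xi$, and define the shaping term by $\chi_i=\sum_{j\ne i}H_{ji}^\top\nabla_jL^i$. The three algorithms share the update
$$\theta\leftarrow\theta-\alpha(\xi_0-p\alpha\chi).$$
LookAhead has $p=0$ and LOLA has $p=1$. SOS selects $p\in[0,1]$ at each step using hyperparameters $a,b\in(0,1)$. In particular, it selects $p=1$ if $\|\xi\|\ge b$ and $\alpha\langle\chi,\xi_0\rangle\le a\|\xi_0\|^2$.

## 3 Method

### 3.1 Anticipatory learning

Given a forecast $\Delta\in\mathbb R^d$ of the next move, the *anticipated gradient* has a linearised form and an exact form:
$$G(\theta,\Delta)=\xi+H_o\Delta\qquad\text{or}\qquad G_i(\theta,\Delta)=\nabla_iL^i(\theta^i,\theta^{-i}+\Delta^{-i}).$$
Either may be used below.

**Definition 2.** An *anticipatory orbit* with learning rate $\alpha$ and look-ahead rate $\eta$ is a sequence
$$\theta_{t+1}=\theta_t-\alpha\big(G(\theta_t,\Delta_t)-p_t\,\eta\,\chi(\theta_t)\big),\qquad p_t\in[0,1].$$
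It is *$\rho$-accurate* if $\|\Delta_t+\eta\xi(\theta_t)\|\le\rho\,\eta\|\xi(\theta_t)\|$ for all $t$. It is *unshaped* if all $p_t=0$.

The forecasts and weights may depend on anything. With $\eta=\alpha$ and $T(\Delta)=-\alpha G(\theta_t,\Delta)$, we recover the following algorithms. All but LOLA and SOS are unshaped.

| Algorithm | Forecast $\Delta_t$ |
|---|---|
| LookAhead, LOLA, SOS | $T(0)=-\alpha\xi$ |
| Level-$k$ play | an iterate $T^j(0)$ with $j\ge1$ |
| CGD (linearised $G$), perfect foresight (exact $G$) | the fixed point of $T$, so that $\Delta_t=\theta_{t+1}-\theta_t$ |
| Extrapolating the last move | $\theta_t-\theta_{t-1}$, with $\Delta_0=T(0)$ |

**Proposition 1** (Appendix A). If $\|H\|\le\ell$ and $\nu=\alpha\ell\sqrt n\le1/8$, then all orbits of these algorithms are $8\nu$-accurate.

### 3.2 The twisted tandem

A counterexample for perfect foresight cannot be quadratic. If $H$ is constant, its update rearranges to
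$$(I-\alpha H_d)(\theta_{t+1}-\theta_t)=-\alpha\,\xi(\theta_{t+1}).$$
For $\alpha<1/\|H\|$ this is the proximal point method in the metric $I-\alpha H_d$, which never moves away from an equilibrium of a monotone game. In a non-quadratic game the metric changes along the orbit. We make it rotate.

**Example 1** (Twisted tandem). Two riders control $x,y\in\mathbb R^2$. Their common position and their disagreement are
$$v=(x+y)/\sqrt2,\qquad w=(x-y)/\sqrt2 .$$
Let $J$ be rotation by a right angle, and set
$$\Psi(u,w)=\frac{\langle u,w\rangle\langle Ju,w\rangle}{1+\|u\|^2+\|w\|^2},\qquad \Phi(u,w)=\tfrac12\|u\|^2+\tfrac12\|w\|^2-\epsilon\Psi(u,w).$$
The losses are
$$L^1(x,y)=\Phi(sv,w)+\omega\left(\langle x,Jy\rangle-\tfrac\epsilon2\|y\|^2\right),\qquad L^2(x,y)=L^1(y,x).$$
In the *uniform* version, $s,\omega\in(0,1]$ are constants. In the *fading* version,
$$s=\omega=\frac1{1+\delta\log(1+\|\theta\|^2)}.$$
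The absolute constants $\epsilon,\delta>0$ are fixed in Appendix B.

Intuitively, a stiff spring keeps the riders together. They circle the origin at angular speed $\omega$ and are drawn inwards at rate $s^2$. Each rider pictures the other moving ahead while itself standing still, and so reacts to a stretch of the spring that never occurs. The term $\Psi$ makes the spring anisotropic, with axes that turn with $v$, so this imagined pull is always deflected outwards.

The outward rate is about $\epsilon\eta\omega/2$, which wins when $s^2\ll\eta\omega$. A better forecast cannot help, because the opponent's move was already predicted correctly. The term in $\|y\|^2$ is there to cancel the radial effect of shaping, so that all values of $p$ behave alike.

## 4 Theoretical Results

Proofs are given in Appendices B to E.

### 4.1 Divergence under accurate forecasts

**Theorem 2.** The fading twisted tandem is real-analytic, satisfies $S\succ0$ and $\|H\|\le3$ everywhere, and has the origin as its only fixed point. There is an absolute constant $c>0$ such that:

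1. NL converges to the origin from every initialisation, for every $0<\alpha<1/18$.
2. For every $0<\eta\le c$ there is a radius $R$ with the following property. For all $0<\alpha\le c$, every $c$-accurate anticipatory orbit with $\langle x_0,y_0\rangle\ge0$ and $\|\theta_0\|\ge R$ satisfies $\|\theta_t\|\to\infty$.

By Proposition 1, every algorithm in the table diverges on this one game at every small learning rate. The radius is independent of $\alpha$, so the effect persists as $\alpha\to0$ with $\eta$ fixed.

Now let players anticipate a fraction $\beta\in\mathbb R$ of their own move:
$$\theta^i\leftarrow\theta^i-\alpha\nabla_iL^i(\theta^i-\beta\alpha\xi_i,\ \theta^{-i}-\alpha\xi_{-i}).$$
For $\beta=1$ this is extragradient. If $\alpha<1/\ell$, it converges from every initialisation in any monotone game with $\|H\|\le\ell$ that has a fixed point (Korpelevich, 1976). No other value works.

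**Corollary 3.** For each $\beta\ne1$ there is a strictly monotone game, with bounded Hessian and a fixed point, in which this rule diverges from a nonempty open set for every small $\alpha>0$.

### 4.2 The cost of anticipation

For $0<\mu\le\omega\le\ell$, let $\mathcal G(\mu,\omega,\ell)$ be the class of games with $S\succeq\mu I$, $\|A\|\le\omega$ and $\|H\|\le\ell$ everywhere. Each has a unique fixed point $\bar\theta$.

**Theorem 4.** There are absolute constants $c,C>0$ such that:

1. If $\alpha\le(32\ell+288\omega^2/\mu)^{-1}$ and $0\le\eta\le\mu/(36\sqrt n\,\ell\omega)$, then every unshaped $1$-accurate orbit in every game of the class satisfies
$$\|\theta_t-\bar\theta\|^2\le(\ell/\mu)(1-\alpha\mu/2)^t\|\theta_0-\bar\theta\|^2.$$
2. If $\alpha,\eta\le2/\ell$ and $\eta\ge C\mu/(\ell\omega)$, then the class contains a two-player game in which all $c$-accurate orbits from some nonempty open set diverge exponentially.

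Part 1 uses only the *size* of the correction $G-\xi$. In the worst case, therefore, a correct forecast is as harmful as an adversarial error of the same size.

Define the *worst-case rate* of an algorithm as the supremum of $\limsup_t\|\theta_t-\bar\theta\|^{1/t}$ over $n$-player games in the class and over initialisations.

**Corollary 5.** Fix $n\ge2$ and let $\ell\ge4\mu$. For each unshaped algorithm in the table, the best worst-case rate over constant learning rates is $1-\Theta(\mu^2/(\ell\omega))$.

Taking $\eta=0$ in Theorem 4 gives a bound for NL. The number of steps per constant-factor reduction of the error compares as follows. The extragradient row is known (Tseng, 1995; Azizian et al., 2020).

| | general $\omega$ | $\omega=\sqrt{\mu\ell}$ | $\omega=\ell$ |
|---|---|---|---|
| Anticipate nobody (NL) | $O(\ell/\mu+\omega^2/\mu^2)$ | $O(\kappa)$ | $O(\kappa^2)$ |
| Anticipate opponents | $\Theta(\ell\omega/\mu^2)$ | $\Theta(\kappa^{3/2})$ | $\Theta(\kappa^2)$ |
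| Anticipate everybody (extragradient) | $O(\ell/\mu)$ | $O(\kappa)$ | $O(\kappa)$ |

In particular, the independence from $A$ that Ma et al. (2021) prove locally for CGD fails globally.

### 4.3 Convergence in analytic games

In Theorem 2 the learning rate is chosen before the initialisation. We now reverse the order.

**Theorem 6.** Consider a monotone game with real-analytic losses and a nondegenerate fixed point $\bar\theta$. For every $R$ there is $c_R>0$ such that each unshaped $c_R$-accurate orbit with $0<\alpha\le\eta\le c_R$ and $\|\theta_0-\bar\theta\|\le R$ satisfies
$$\|\theta_t-\bar\theta\|^2\le2(1-c_R\,\alpha\eta)^t\|\theta_0-\bar\theta\|^2 .$$
Analyticity can be dropped if the game is strictly monotone, or is two-player zero-sum.

This covers all unshaped algorithms in the table, and includes bilinear zero-sum games where NL diverges at every learning rate. The proof examines the *neutral set*, on which $\langle\theta-\bar\theta,\xi\rangle=0$ and monotonicity gives no inward pull. In an analytic monotone game the Hessian turns out to be *constant* on this set, so the metric cannot rotate there.

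### 4.4 Arbitrary dynamics in smooth games

For $C^\infty$ losses this rigidity disappears, and the rotating metric can be programmed.

**Theorem 7.** Let $f$ be a $C^\infty$ vector field on $\mathbb R^{2k}$ supported in the open unit ball. There exist a $C^\infty$ two-player monotone game with bounded Hessian and a unique, nondegenerate fixed point, a bounded open set $\mathcal U$, a smooth map $\pi$ sending $\mathcal U$ onto that ball, and constants $c_f,C_f>0$ with the following properties. For all small $\alpha>0$, every LookAhead orbit from $\mathcal U$ stays in a compact subset of the domain of $\pi$ that excludes the fixed point, and $z_t=\pi(\theta_t)$ satisfies
$$\big\|z_{t+1}-z_t-c_f\alpha^2f(z_t)\big\|\le C_f\big(\alpha^3+\alpha e^{-\alpha t/2}\big).$$

After a transient, LookAhead thus runs Euler's method for $\dot z=f(z)$ with step $c_f\alpha^2$ and local error $O(\alpha^3)$. The flow may be periodic or chaotic, while extragradient converges globally in the same game.

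## 5 Discussion

The hypotheses of Theorem 6 are needed in three separate ways. Theorem 2 shows that $c_R$ must depend on $R$, and Theorem 7 shows that analyticity cannot be weakened to smoothness. Shaping must also be excluded, for a more elementary reason given in Remark D.3.

These are worst-case statements about constant rates, and the games are constructed for the purpose. Our radius in Theorem 2 is $\exp(O(1/\eta))$. In Theorem 4, on the other hand, rescaling $\theta$ brings divergent initialisations arbitrarily close to the equilibrium without changing the bounds on $H$. We do not know whether Theorem 6 has an analogue for degenerate fixed points.

## 6 Conclusion

A positive semi-definite Hessian makes anticipation locally stable, but a globally positive definite one does not make it globally stable. The cause lies in responding to a future in which everybody has moved except oneself, so neither deeper reasoning nor perfect foresight removes it. Anticipation still converges from bounded sets in analytic monotone games with a nondegenerate equilibrium. Within the family of Corollary 3, a guarantee for all monotone games requires players to anticipate themselves exactly as much as their opponents.

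# Appendices

## A Accuracy of Forecasts

Each block of $G$ is $\ell$-Lipschitz in $\Delta$, in either form. Hence
$$\|G(\theta,\Delta)-G(\theta,\Delta')\|\le\ell\sqrt n\,\|\Delta-\Delta'\|,\qquad G(\theta,0)=\xi(\theta).\tag{A.1}$$

*Proof of Proposition 1.* The map $T$ is $\nu$-Lipschitz and $T(0)=-\alpha\xi$. On the ball $\|\Delta\|\le2\alpha\|\xi\|$ we therefore have $\|T(\Delta)+\alpha\xi\|\le2\nu\alpha\|\xi\|$. So $T$ is a contraction of this ball, and both its fixed point and the iterates $T^j(0)$, $j\ge1$, are $2\nu$-accurate.

For the last row, suppose that $\Delta_t$ is $8\nu$-accurate. It then lies in the ball, and so does $\Delta_{t+1}=T(\Delta_t)$. Thus $\|\xi(\theta_{t+1})-\xi(\theta_t)\|\le2\nu\|\xi(\theta_t)\|$, and
$$\|\Delta_{t+1}+\alpha\xi(\theta_{t+1})\|\le4\nu\alpha\|\xi(\theta_t)\|\le8\nu\alpha\|\xi(\theta_{t+1})\|.\qquad\square$$

If $H$ is unbounded, the same proof applies for small $\alpha$ as long as the orbit stays in a given ball. One bounds $H$ on a larger ball, and uses the fixed point of $T$ with $\|\Delta\|\le2\alpha\|\xi\|$.

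## B Divergence Proofs

Here $C$ and $O(\cdot)$ denote absolute constants, and vectors and matrices are written in the orthogonal coordinates $(v,w)$. Put
$$D=\operatorname{diag}(sI,I),\qquad K=\operatorname{diag}(J,-J).$$
The antisymmetric matrix $K$ is the map $(x,y)\mapsto(Jy,Jx)$. Let $\zeta$ be the vector with $x$-component $\nabla_xL^2$ and $y$-component $\nabla_yL^1$, so that $\chi=H_o^\top\zeta$.

In the coordinates $(x,y)$, the matrix $\operatorname{diag}(0,B)$ becomes $\frac12\begin{pmatrix}B&-B\\-B&B\end{pmatrix}$. Splitting it by players and changing back gives
$$\operatorname{diag}(0,B)_d=\tfrac12\operatorname{diag}(B,B),\qquad \operatorname{diag}(0,B)_o=\tfrac12\operatorname{diag}(-B,B).\tag{B.1}$$

Replace the $1$ in the denominator of $\Psi$ by $t^2$. The resulting function of $(t,u,w)$ is smooth on $\mathbb R^5\setminus\{0\}$ and homogeneous of degree two. Its second and third derivatives are therefore bounded outside the open unit ball, so $\nabla^2\Psi$ is bounded. For $u\neq0$ put
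$$\hat u=u/\|u\|,\qquad E(u)=\hat u(J\hat u)^\top+(J\hat u)\hat u^\top.$$
The $ww$-block of the Hessian at $(0,\hat u,0)$ is $E(u)$. Comparing this point with $(1,u,w)/\|u\|$ gives
$$\nabla_{ww}\Psi(u,w)=E(u)+O\big((1+\|w\|)/\|u\|\big).\tag{B.2}$$

Fix $\epsilon\in(0,1]$ with $\epsilon\|\nabla^2\Psi\|\le\frac12$ everywhere. Since $\Phi$ is even in each of $u$ and $w$,
$$\tfrac12I\preceq\nabla^2\Phi\preceq\tfrac32I,\qquad\|\nabla_u\Phi\|\le\tfrac32\|u\|,\qquad\|\nabla_w\Phi-w\|\le\tfrac12\|w\|.\tag{B.3}$$

**Lemma B.1.** One can fix $\delta\in(0,1]$ so that, with derivatives of $\Phi$ evaluated at $(sv,w)$,
$$\xi=D\nabla\Phi+\omega K\theta+O(s^2\|\theta\|),\qquad\zeta=D\nabla\Phi-\omega K\theta-\epsilon\omega\theta+O(s^2\|\theta\|),$$
$$\|H-D(\nabla^2\Phi)D-\omega K\|\le s^2/4 .$$
All three errors vanish in the uniform version. In both versions $\|H\|\le3$.

*Proof.* The uniform version is direct differentiation. For the fading version, let $\Lambda(\theta,\sigma)$ be either loss of the uniform version with $s=\omega=\sigma$. By (B.3),
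$$|\partial_\sigma\Lambda|+|\partial_\sigma^2\Lambda|\le C\|\theta\|^2,\qquad\|\nabla_\theta\partial_\sigma\Lambda\|\le C\|\theta\|.$$
The function $s(\theta)$ satisfies $\|\theta\|\|\nabla s\|\le2\delta s^2$ and $\|\theta\|^2\|\nabla^2s\|\le10\delta s^2$.

By the chain rule, the gradient and Hessian of $\Lambda(\theta,s(\theta))$ differ from $\nabla_\theta\Lambda$ and $\nabla_\theta^2\Lambda$ by $O(\delta s^2\|\theta\|)$ and $O(\delta s^2)$ respectively. It remains to take $\delta$ small. Finally $\|H\|\le\frac32+1+\frac14$. $\square$

Write $r=\|v\|$ and $q=\|w\|/r$. The condition $q\le1$ is equivalent to $\langle x,y\rangle\ge0$.

**Lemma B.2.** There is an absolute $\gamma\in(0,\frac14)$ such that the following holds in both versions, with $c=\gamma^3$ and $P=\log r-\gamma q$. Let $0<\alpha,\eta\le c$, and suppose that $\theta$ satisfies
$$q\le1,\qquad sr\ge1/c,\qquad\omega\le c,\qquad s^2\le c\,\eta\omega,\qquad\eta\omega\le c\,s.\tag{B.4}$$
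Then any $c$-accurate anticipatory step $\theta\mapsto\theta_+$ satisfies $q_+\le1$ and
$$P_+\ge P+\epsilon\alpha\eta\omega/8 .$$

*Proof.* The constants below do not depend on $\gamma$, which is chosen last. Note that (B.4) implies $s\le c$, and $\eta\omega\le cm$ where $m=\min(s,\omega)$. Write the step as
$$\theta_+=\theta-\alpha(\xi+F),\qquad F=G-\xi-p\eta\chi .$$

*General bounds.* Since $\|\theta\|\le\sqrt2r$, Lemma B.1 and (B.3) give
$$\begin{aligned}\xi_v&=\omega Jv+O(s^2r),&\|\xi_w-w\|&\le(\tfrac12+\omega)\|w\|+O(s^2r),\\ \zeta_v&=-\omega(Jv+\epsilon v)+O(s^2r),&\|\zeta_w\|&=O(\|w\|+s^2r).\end{aligned}\tag{B.5}$$
Hence $\|\xi\|+\|\zeta\|=O((\omega+q)r)$, and (A.1) gives $\|F\|=O(\eta(\omega+q)r)$. As $Jv\perp v$,
$$r_+\ge\langle\hat v,v_+\rangle=r-\alpha\langle\hat v,F_v\rangle+O(\alpha s^2r).\tag{B.6}$$
Using $s^2\le\eta\omega$, we obtain
$$r_+\ge r\big(1-C\alpha\eta(\omega+q)\big),\qquad\|w_+\|\le r\big((1-\tfrac\alpha2+\alpha\omega)q+C\alpha\eta(\omega+q)\big).$$
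For small $\gamma$ it follows that
$$\log r_+-\log r\ge-C\alpha\eta(\omega+q),\qquad q_+\le(1-\alpha/4)q+C\alpha\eta\omega.\tag{B.7}$$
In particular $q_+\le1$. There are now two cases.

*(i) The riders disagree: $q\ge\gamma m$.* Here $\eta\omega\le cm\le\gamma^2q$, so (B.7) yields
$$P_+-P\ge\alpha q(\gamma/4-C\gamma^2)\ge\alpha\gamma q/8\ge\alpha\eta\omega/(8\gamma).$$
This is stronger than required.

*(ii) The riders agree: $q<\gamma m$.* By (B.5) and accuracy of the forecast,
$$\Delta=(-\eta\omega Jv,\,0)+O(\gamma\eta\omega r),\qquad\zeta=(-\omega(Jv+\epsilon v),\,0)+O(\gamma\omega r).\tag{B.8}$$
In particular $\|\Delta\|\le2\eta\omega r\le2csr$.

Let $\theta'=(v',w')$ lie within distance $\|\Delta\|$ of $\theta$, and let $s',\omega'$ be the parameters there. Then $\|v'-v\|\le2cr$ and $\|w'\|\le2\gamma sr$. Also $s'/s$ and $\omega'/\omega$ lie in $[\frac12,2]$, because in the fading version $|1/s'-1/s|\le1$ and $1/s\ge2$. Since $1\le csr$, we get
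$$\frac{1+\|w'\|}{\|s'v'\|}=O(\gamma),\qquad E(s'v')=E(v)+O(\gamma).$$
Lemma B.1 and (B.2) now give
$$H(\theta')=\operatorname{diag}(0,B)+O(\gamma),\qquad B=I-\epsilon E(v).$$

In either form $G-\xi=\bar H\Delta$, where each player's block row of $\bar H$ is an average of that row of $H_o$ over such points $\theta'$. By (B.1), both $\bar H$ and $H_o(\theta)^\top$ equal $\frac12\operatorname{diag}(-B,B)+O(\gamma)$. Together with (B.8), this shows
$$F_v=\tfrac12\eta\omega\big(BJv-pB(Jv+\epsilon v)\big)+O(\gamma\eta\omega r).$$
Since $B\hat v=\hat v-\epsilon J\hat v$, we have $\langle\hat v,BJv\rangle=-\epsilon r$ and $\langle\hat v,Bv\rangle=r$. The coefficient of $p$ thus has no radial component, and
$$\langle\hat v,F_v\rangle=-\tfrac12\epsilon\eta\omega r+O(\gamma\eta\omega r).\tag{B.9}$$
By (B.6) and $s^2\le c\eta\omega$, we conclude that $r_+\ge r\big(1+\alpha\eta\omega(\epsilon/2-C\gamma)\big)$. Combining this with the bound on $q_+$ in (B.7),
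$$P_+-P\ge\alpha\eta\omega(\epsilon/4-C\gamma)\ge\epsilon\alpha\eta\omega/8$$
for small $\gamma$. $\square$

*Proof of Theorem 2.* Analyticity and $\xi(0)=0$ are clear. Since $\omega=s$ and $s\|z\|\le\|Dz\|$, Lemma B.1 gives
$$\langle z,Hz\rangle\ge\tfrac14\|Dz\|^2,\qquad\|Hz\|\le3\|Dz\|$$
for all $z$. So $S\succ0$ and the fixed point is unique. For $z\ne0$ and $0<\alpha<1/18$,
$$\|(I-\alpha H)z\|^2\le\|z\|^2-(\alpha/2-9\alpha^2)\|Dz\|^2<\|z\|^2.$$
By compactness, the NL map is a contraction on each closed ball around the origin. This proves part 1.

For part 2, choose $R_0$ such that $s\le c\eta$ and $s\|\theta\|\ge\sqrt2/c$ whenever $\|\theta\|\ge R_0$. Every such point with $q\le1$ satisfies (B.4). Let $R=4R_0$. By induction using Lemma B.2, we have $q_t\le1$ and
$$\|\theta_t\|\ge e^{P_t}\ge e^{P_0}\ge\|\theta_0\|/(\sqrt2e)\ge R_0,$$
so the lemma applies at every step.

If the increasing sequence $P_t$ were bounded, the orbit would be bounded. Then $\omega(\theta_t)$ would be bounded below, and so would the increments of $P_t$, which is a contradiction. Hence $\|\theta_t\|\ge e^{P_t}\to\infty$. $\square$

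*Proof of Corollary 3.* Use the fading game, with $\Psi$ replaced by $-\Psi$ if $\beta>1$. Lemma B.1 is unaffected. Repeat the proof of Lemma B.2 with $p=0$, $\eta=\alpha$, and constants depending on $\beta$. The general bounds and case (i) use only $\|F\|=O(\|\Delta\|)$, which still holds.

In case (ii), the points $\theta'$ lie within $(1+|\beta|)\|\Delta\|$ of $\theta$, and $\bar H$ averages $\beta H_d+H_o$. By (B.1), its $v$-row is $(\frac{\beta-1}2B,\,0)+O(\gamma)$. With our choice of sign, the main term of (B.9) is multiplied by $|1-\beta|$. Thus $P$ increases by at least $|1-\beta|\epsilon\alpha^2\omega/8$ at each step, and the proof of Theorem 2 applies. $\square$

## C Rate Proofs

*Proof of Theorem 4, part 1.* Take $\bar\theta=0$, and define
$$g=\langle\theta,\xi\rangle,\qquad U(\theta)=\int_0^1\langle\theta,\xi(t\theta)\rangle\,dt.$$
Then $\frac\mu2\|\theta\|^2\le U\le\frac\ell2\|\theta\|^2$, $U\le g$ and $g\ge\mu\|\theta\|^2$. Writing $\xi(\theta)=\int_0^1\frac d{dt}[t\xi(t\theta)]\,dt$ gives
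$$\|\xi-\nabla U\|=\Big\|\int_0^12tA(t\theta)\theta\,dt\Big\|\le\omega\|\theta\|.$$
Put $\lambda=18\omega^2/\mu$ and $V=U+\frac\lambda2\|\theta\|^2$. Integrating along the step $h=-\alpha G$,
$$V(\theta+h)-V(\theta)\le\langle\xi+\lambda\theta,h\rangle+\omega\|\theta\|\|h\|+\tfrac12(2\ell+\lambda)\|h\|^2.$$

By (A.1), $\|G-\xi\|\le\sigma\|\xi\|$ with $\sigma=2\eta\ell\sqrt n\le\mu/(18\omega)$. Thus $\sigma\le\frac18$, $\lambda\sigma\le\omega$ and $\|h\|\le2\alpha\|\xi\|$. The bound on $\alpha$ says that $2\alpha(2\ell+\lambda)\le\frac18$. Therefore
$$V(\theta+h)-V(\theta)\le-\alpha\big(\tfrac34\|\xi\|^2+\lambda g-3\omega\|\theta\|\|\xi\|\big)\le-\tfrac\alpha2\big(\|\xi\|^2+\lambda g\big),$$
where we used $3\omega\|\theta\|\|\xi\|\le\frac14\|\xi\|^2+9\omega^2\|\theta\|^2\le\frac14\|\xi\|^2+\frac12\lambda g$.

Since $\|\xi\|^2\ge\mu g\ge\mu U$, the right side is at most $-\alpha\mu V/2$. Finally, $V/\|\theta\|^2$ lies between $(\mu+\lambda)/2$ and $(\ell+\lambda)/2$, whose ratio is at most $\ell/\mu$. $\square$

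*Proof of Theorem 4, part 2.* Multiplying the losses by $\lambda$ is equivalent to multiplying both rates by $\lambda$, so we may assume $\ell=1$. With $c$ from Lemma B.2, set
$$\lambda=c^2/3,\qquad\alpha_0=\lambda\alpha,\qquad\eta_0=\lambda\eta,\qquad\omega_0=c^2\omega,\qquad s^2=c\,\eta_0\omega_0 .$$
Take $\lambda$ times the uniform twisted tandem with parameters $s,\omega_0$. It has $\|H\|\le c^2$, $\|A\|\le\omega$ and
$$S\succeq\tfrac12\lambda s^2I=\tfrac1{18}c^7\eta\omega I.$$
It therefore belongs to the class if $\eta\ge18c^{-7}\mu/\omega$.

Its orbits are those of the unscaled game at rates $\alpha_0,\eta_0\le c^2$. The last three conditions in (B.4) hold, the final one because $\eta_0\omega_0\le c^3$. Start from $q_0<1$ and $r_0>e/(cs)$. Inductively $q_t\le1$ and $r_t\ge e^{P_0}\ge1/(cs)$, so $P_t$ increases by at least $\epsilon\alpha_0\eta_0\omega_0/8$ at every step. $\square$

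*Proof of Corollary 5.* Both $\ell$ and $\omega^2/\mu$ are at most $\ell\omega/\mu$. So part 1 and Proposition 1 apply when $\eta=\alpha$ is a small multiple of $\mu/(\sqrt n\,\ell\omega)$, which gives the upper bound.

For the lower bound, consider the decoupled games $L^i=\frac\sigma2\|\theta^i\|^2$ with $\sigma\in\{\mu,\ell\}$. There every algorithm has rate $|1-\alpha\sigma|$. The choice $\sigma=\ell$ excludes $\alpha>2/\ell$.

Part 2 excludes $C\mu/(\ell\omega)\le\alpha\le2/\ell$. Indeed, its game has $\|H\|\le c^2\ell$, so by Proposition 1 the forecasts are accurate to within $16\sqrt2c^2\le c$. Any further players are decoupled and start at their optimum.

For the remaining $\alpha$, the choice $\sigma=\mu$ has rate $1-\alpha\mu\ge1-C\mu^2/(\ell\omega)$. $\square$

## D Convergence Proofs

Consider a monotone game with $\xi(0)=0$. Put $g(\theta)=\langle\theta,\xi(\theta)\rangle\ge0$, and let $N=\{g=0\}$ be the neutral set.

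**Lemma D.1.** If $\theta\in N$, then $H(\theta)^\top\theta=-\xi(\theta)$. Moreover $S(t\theta)\theta=0$ and $\xi(t\theta)=tH(0)\theta$ for all $t\in[0,1]$.

*Proof.* The first identity says that $\nabla g=0$ at a minimum of $g$. Next,
$$0=g(\theta)=\int_0^1\langle\theta,S(t\theta)\theta\rangle\,dt.$$
Since $S\succeq0$, this forces $S(t\theta)\theta=0$ on $[0,1]$, and hence $t\theta\in N$. Applying the first identity at $t\theta$,
$$t\tfrac d{dt}\xi(t\theta)=H(t\theta)\,t\theta=-H(t\theta)^\top t\theta=\xi(t\theta).$$
So $\xi(t\theta)/t$ is constant on $(0,1]$, and its limit at $0$ is $H(0)\theta$. $\square$

**Lemma D.2** (Rigidity). If $\xi$ is real-analytic, then $H(\theta)=H(0)$ for every $\theta\in N$.

*Proof.* By Lemma D.1 and analytic continuation, $\xi(t\theta)=t\xi(\theta)$ for all real $t$. For any $z$ and $t$, monotonicity gives
$$0\le\langle\xi(z)-t\xi(\theta),\,z-t\theta\rangle=g(z)-t\big(\langle\xi(z),\theta\rangle+\langle\xi(\theta),z\rangle\big).$$
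The coefficient of $t$ must vanish for all $z$. Differentiating it in $z$ gives $H(z)^\top\theta=-\xi(\theta)$.

Hence $\langle\theta,S(z)\theta\rangle=-g(\theta)=0$, so $S(z)\theta=0$ and $H(z)\theta=\xi(\theta)$ for every $z$. Integrating from $z$ to $z+\theta$ yields
$$\xi(z+\theta)=\xi(z)+\xi(\theta).$$
Now differentiate at $z=0$. $\square$

*Proof of Theorem 6.* Take $\bar\theta=0$. Each of the three hypotheses implies
$$H_d(\theta)\theta=H_d(0)\theta\qquad\text{for all }\theta\in N.\tag{D.1}$$
For analytic games this follows from Lemma D.2. For strictly monotone games, $N=\{0\}$. For two-player zero-sum games, $H_d=S$ and both sides vanish by Lemma D.1.

Following the idea of changing the inner product in Letcher et al. (2019, Appendix D), put $M=I-\eta H_d(0)$ and $V=\langle\theta,M\theta\rangle$. The matrix $M$ is symmetric, and $\frac12I\preceq M\preceq I$ for small $\eta$.

Work on the ball $\|\theta\|\le2R$, and let $o(1)$ denote terms tending to zero uniformly there as $c_R\to0$. On this ball $\|\xi\|=O(\|\theta\|)$, and local uniform continuity of $H$ gives
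$$G=\xi-\eta H_o\xi+o(1)\,\eta\|\theta\|.$$
Expanding $V$ and using $\alpha^2\le\alpha\eta$,
$$V(\theta-\alpha G)-V(\theta)\le-\alpha\big(2g+\eta h\big)+o(1)\,\alpha\eta\|\theta\|^2,\tag{D.2}$$
where
$$h(\theta)=-2\big\langle\theta,(H_d(0)+H_o(\theta))\,\xi(\theta)\big\rangle-\|\xi(\theta)\|^2 .$$

For unit vectors $u$, define $\hat g(r,u)=g(ru)/r^2$ and $\hat h(r,u)=h(ru)/r^2$. Since $\xi(ru)/r=\int_0^1H(tru)u\,dt$, both extend continuously to the compact set $[0,2R]\times\{\|u\|=1\}$. We claim that $\hat h=\|H(0)u\|^2$ wherever $\hat g=0$.

- If $r>0$, then $\theta=ru\in N$. By (D.1), symmetry of $H_d$ and Lemma D.1,
$$h=-2\langle H(\theta)^\top\theta,\xi\rangle-\|\xi\|^2=\|\xi\|^2=\|H(0)\theta\|^2.$$
- If $r=0$, then $S(0)u=0$, so $H(0)^\top u=-H(0)u$. Hence
$$\hat h=-2\langle u,H(0)^2u\rangle-\|H(0)u\|^2=\|H(0)u\|^2.$$

As $H(0)$ is invertible, $\hat g$ is strictly positive on the compact set $\{\hat h\le0\}$. So there are $\lambda,\sigma>0$ with $\lambda\hat g+\hat h\ge2\sigma$ everywhere. For $\eta\le2/\lambda$ this gives $2g+\eta h\ge2\sigma\eta\|\theta\|^2$.

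For small $c_R\le\sigma$, inequality (D.2) now yields $V(\theta_{t+1})\le(1-\sigma\alpha\eta)V(\theta_t)$. Inductively $\|\theta_t\|^2\le2V(\theta_t)\le2R^2$, so the orbit stays in the ball and the bound follows. $\square$

**Remark D.3.** Theorem 6 fails with shaping. In the notation of Appendix B, take the quadratic game
$$L^1=\tfrac12\|w\|^2+\langle x,Jy\rangle-2\|y\|^2,\qquad L^2(x,y)=L^1(y,x).$$
Its Hessian $\operatorname{diag}(J,I-J)$ is positive semi-definite and invertible. The plane $w=0$ is invariant, and on it
$$\xi_v=Jv,\qquad(H_o\xi)_v=-(I+\tfrac12J)v,\qquad\chi_v=(I+\tfrac92J)v.$$
For small $\alpha$ and $\|v\|\ge b$, SOS selects $p=1$. Then $v_+=v-(\alpha-4\alpha^2)Jv$, which diverges.

**Remark D.4.** We have not used the compactness lemma at the end of Appendix D in Letcher et al. (2019). It fails as stated, as the function $(\alpha-u)^2$ with $u\in[0,1]$ shows. Their local theorem is nonetheless correct. Applying Theorem 6 to a quadratic game with Hessian $H=H(\bar\theta)$ shows that $I-\alpha(I-\alpha H_o)H$ has spectral radius below one for small $\alpha$.

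## E Simulating Arbitrary Flows

*Proof of Theorem 7.* Identify $\mathbb R^{2k}$ with $\mathbb C^k$. The players control $x,y\in\mathbb C^{k+1}$, viewed as a real inner product space, and $J$ is multiplication by $\mathrm i$. Define $v,w,K$ as before. Constants may now depend on $f$.

*The spring.* Where the first coordinate $u$ of $v$ is nonzero, write $v=(u,uz)$ and set $\pi(\theta)=z$. Define
$$Y(v)=(2-|u|^2)v+(0,uf(z)),\qquad Q=\{v:\ \tfrac12\le|u|\le2,\ \|z\|\le2\}.$$
With $j=Jv$, the real symmetric matrix
$$\frac{Yj^\top+jY^\top}{\|j\|^2}-\frac{\langle Y,j\rangle\,jj^\top}{\|j\|^4}$$
sends $Jv$ to $Y(v)$. Multiplying by a cutoff gives a smooth, compactly supported field of symmetric matrices $E(v)$ with $E(v)Jv=Y(v)$ on $Q$.

Put $\lambda=2^{-10}$ and, for a new small constant $\epsilon>0$,
$$B(v)=(1+\lambda\|v\|^2)I-\epsilon E(v),\qquad\phi_0=\tfrac12\langle w,B(v)w\rangle .$$
When $\epsilon=0$ and $\|v\|\le8$, the second derivative of $\phi_0$ in direction $(\dot v,\dot w)$ is
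$$\lambda\|\dot v\|^2\|w\|^2+4\lambda\langle v,\dot v\rangle\langle w,\dot w\rangle+(1+\lambda\|v\|^2)\|\dot w\|^2\ \ge\ \tfrac12\big(\lambda\|\dot v\|^2\|w\|^2+\|\dot w\|^2\big),$$
because $4\lambda\|v\|\le\sqrt\lambda$. The term in $E$ changes this by $O(\epsilon)(\|\dot v\|^2\|w\|^2+\|\dot w\|^2)$. Fix $\epsilon$ so small that $\phi_0$ is convex on $\|\theta\|\le8$ and $B\succeq\frac34I$.

*The game.* Let $\psi$ be a smooth cutoff equal to $1$ on $\|\theta\|\le7$ and to $0$ on $\|\theta\|\ge8$. Let $\Gamma$ be a smooth function that vanishes on $[0,6]$ and has $0<\Gamma''\le1$ on $(6,\infty)$. The Hessian of $\Gamma(\|\theta\|)$ is bounded and positive semi-definite, and is uniformly positive definite on the shell $7\le\|\theta\|\le8$. So for a large constant $M$,
$$\phi=\psi\phi_0+M\,\Gamma(\|\theta\|)$$
is convex, has bounded Hessian, and equals $\phi_0$ on $\|\theta\|\le6$. Set
$$L^1=\phi+\epsilon\langle x,Jy\rangle,\qquad L^2=\phi-\epsilon\langle x,Jy\rangle .$$
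Then $H=\nabla^2\phi+\epsilon K$, so the game is monotone. The origin is a fixed point, and $H(0)=\operatorname{diag}(\epsilon J,\,B(0)-\epsilon J)$ is invertible. Any fixed point lies in the neutral set, where $\xi(\theta)=H(0)\theta$ by Lemma D.1. The origin is therefore the only one.

*One step.* Consider the compact set $W=\{v\in Q,\ \|w\|\le1\}$, on which $0<\|\theta\|<6$. At $w=0$ we have $\xi=(\epsilon Jv,0)$, and (B.1) gives $H_o=\frac12\operatorname{diag}(-B,B)+\epsilon K$. Put $\tau=\alpha^2\epsilon^2/2$. The LookAhead step $\theta_+=\theta-\alpha\xi+\alpha^2H_o\xi$ then has $w_+=0$ and
$$v_+=v-\alpha\epsilon Jv-\alpha^2\epsilon^2v-\tfrac12\alpha^2\epsilon BJv=\Lambda v+\tau\,(0,uf(z)),$$
where $\Lambda$ is the complex scalar
$$\Lambda=1-\tau|u|^2-\mathrm i\,\alpha\epsilon\big(1+\tfrac\alpha2(1+\lambda\|v\|^2)\big),\qquad|\Lambda|^2=1+2\tau(1-|u|^2)+O(\alpha^3).$$

At a general point of $W$, smoothness adds $O(\alpha\|w\|)$ to $v_+$, and
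$$w_+=w-\alpha(B-\epsilon J)w+O(\alpha^2\|w\|).$$
Writing $\varrho=|u|^2$, for small $\alpha$ we obtain $\|w_+\|\le(1-\alpha/2)\|w\|$ and
$$\varrho_+=\varrho+2\tau\varrho(1-\varrho)+O(\alpha^3)+O(\alpha\|w\|),\qquad z_+=z+\frac\tau\Lambda f(z)+O(\alpha\|w\|).\tag{E.1}$$

*Trapping.* Apart from the terms $O(\alpha\|w\|)$, a step with small $\alpha$ increases neither $\max(|\varrho-1|,\frac12)$ nor $\max(\|z\|,\frac32)$. For the first quantity, the increments of $\varrho$ are $O(\alpha^2)$, and the drift towards $1$ dominates $O(\alpha^3)$ when $|\varrho-1|\ge\frac14$. For the second, the increments of $z$ are $O(\alpha^2)$ and vanish when $\|z\|\ge1$.

While the orbit is in $W$, the neglected terms sum to at most $C\sum_t\alpha\|w_t\|\le2C\|w_0\|$, for a constant $C\ge1$ independent of $\alpha$. Take
$$\mathcal U=\{\,|\varrho-1|<\tfrac14,\ \|z\|<1,\ \|w\|<1/(8C)\,\}.$$
By induction, every orbit from $\mathcal U$ satisfies $|\varrho_t-1|\le\frac34$ and $\|z_t\|\le\frac74$, and so remains in $W$.

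Since $\Lambda=1+O(\alpha)$ and $\|w_t\|\le e^{-\alpha t/2}$, the second equation in (E.1) is the claimed estimate with $c_f=\epsilon^2/2$. $\square$
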